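# PAVE Specifications in a Hidden Basis Protect Typical Records under Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAVE specification of a learnware is a Gaussian sketch of a fine-tuning update. It is known to be differentially private without added noise when the update satisfies a covariance-stability condition. We ask how much of this condition follows merely from sampling the records independently. First, the condition itself can fail: for one fixed distribution with bounded gradients, the membership advantage tends to one as the number $n$ of records grows. Second, its spectral part always holds. Resampling one term in any sum of $n$ independent $k\times m$ matrices changes all singular values, however small, by an expected relative amount $O(k^3\log n/\sqrt n)$. Third, it therefore suffices to hide the basis of the specification subspace, which changes no cosine similarity. A $k\times r$ specification then gives average advantage $O(\min\{r,k\}^3\sqrt{rk/n}\,\log n)$ to an adversary who knows all other records. This needs no noise, clipping, moment bound or eigenvalue condition, and the rate in $n$ is optimal, including the logarithm. The main tool is a multiplicative counterpart of the Gotsman–Linial bound: resampling a random input changes any degree-$d$ polynomial by an expected relative amount $O(d^2\log n/\sqrt n)$.

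## 1 Introduction

In the learnware paradigm [Zhou, 2016], a dock stores trained models with their specifications and serves a user by comparing her specification with those on file. The PAVE specification [Shi *et al.*, 2026] is the trained factor of a low-rank update whose other factor is a frozen Gaussian matrix. Lei *et al.* [2026] showed that this matrix, if kept secret, can replace the noise normally needed for differential privacy (DP). Their theorem requires the updates to lie in a common subspace on which the sketch covariance is nonsingular. It also requires that replacing one record change this covariance by a factor close to one in every direction.

These requirements are difficult to certify. The known sufficient condition bounds every per-record gradient from above and the smallest singular value of the update from below, although low-rank adaptation is motivated by updates that are nearly singular. One might hope that sampling supplies the missing stability. A singular value that is sensitive to individual records should also fluctuate between samples, and so should rarely be small. This suggests our question: *how much of covariance stability follows from independence of the records alone?*

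We find that independence stabilizes every eigenvalue of the covariance. It does not stop the covariance from rotating by more than its thin directions can tolerate. Since a dock uses only inner products, it can conceal this rotation without affecting identification. Our contributions are the following.

- We prove a relative influence inequality for vector-valued polynomials of arbitrary independent variables. It is quadratic in the degree and optimal in the number of variables. It implies that the whole spectrum of any sum of independent random matrices is multiplicatively stable.
- We show that PAVE in a hidden basis protects a typical record under every data distribution, at the optimal rate in $n$. The same statement is false in a public basis.
- We bound the corresponding disclosure and amplification risks, and give a rounded variant that needs no secret.

These guarantees average over the sampled data and the target record. Some averaging is unavoidable, because a zero update can always be distinguished from a nonzero one.

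## 2 Preliminaries and Methodology

Throughout, $n\ge2$, logarithms are natural, and $C,c>0$ are absolute constants that may change from line to line.

### 2.1 Background on PAVE Specifications

Let $D=(z_1,\dots,z_n)$ be a dataset and $\mathbf F(D)$ the update that it induces in one layer. The dock fixes a matrix $\mathbf U$ with $k$ orthonormal columns and forms the query $\mathbf H(D)=\mathbf U^\top\mathbf F(D)\in\mathbb R^{k\times m}$. In these coordinates, the release of Lei *et al.* [2026] is
$$\mathbf B(D)=\mathbf H(D)\mathbf A^\top,$$
where $\mathbf A\in\mathbb R^{r\times m}$ is secret and has independent $\mathcal N(0,1/r)$ entries. With $\mathbf\Sigma_D=\mathbf H(D)\mathbf H(D)^\top\succ0$, their covariance-stability condition is
$$(1-\gamma)\mathbf\Sigma_{D'}\preceq\mathbf\Sigma_D\preceq(1+\gamma)\mathbf\Sigma_{D'}\tag{1}$$
for all ordered neighbouring pairs and some $\gamma<1$.

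**Definition 2.1** (Order). A function of $D$ has *order* $T\ge1$ if it is a finite sum of measurable functions, each depending on at most $T$ records.

One gradient step gives $\mathbf H(D)=n^{-1}\sum_i\mathbf\Psi(z_i)$, which has order one for every architecture and loss. For a linearized model with squared loss, each gradient is affine in the parameters, so $T$ steps give order $T$. Orders add under multiplication.

**Definition 2.2** (Hidden-basis release). Let $\mathbf O$ be a secret, uniformly random $k\times k$ orthogonal matrix, independent of $\mathbf A$ and the data. The *hidden-basis release* is
$$\mathbf R(D)=\mathbf O\,\mathbf H(D)\mathbf A^\top .$$

The specification subspace stays public, and only its basis joins the key $(\mathbf O,\mathbf A)$. Specifications made with the same key have exactly the same inner products as before.

### 2.2 Formalization of Privacy for Sampled Records

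**Definition 2.3** (Sampled neighbours). Let $z_1,\dots,z_n$ be independent, with arbitrary and possibly different laws. Choose $I\in[n]$ uniformly, and obtain $D'$ by replacing $z_I$ with an independent copy $z_I'$. The *average advantage* of a release $R$ is
$$\overline{\mathrm{Adv}}(R)=\mathbb E_{D,D'}\,\mathrm{TV}\big(R(D),R(D')\big).$$

The total variation distance is computed with $D$ and $D'$ fixed. Thus the adversary knows both datasets completely, as in DP, and only the choice of the pair is random.

We measure changes of numbers, vectors and matrices by the *relative distance*
$$\varrho(u,v)=\frac{\|u-v\|}{\|u\|+\|v\|}\in[0,1],\qquad \varrho(0,0)=0,$$
using the Euclidean or Frobenius norm. For matrices of equal size, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$\Gamma(\mathbf X,\mathbf X')=\max_j\varrho\big(\sigma_j(\mathbf X),\sigma_j(\mathbf X')\big).$$
A small $\Gamma$ expresses condition (1) up to a rotation. A change of rank gives $\Gamma=1$.

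## 3 Distribution-Free Guarantees for PAVE Specifications

We begin by showing that sampling does not protect the original release.

**Proposition 3.1** (A public basis can fail). *There is an order-one $3\times3$ query with bounded i.i.d. summands such that $\mathbf\Sigma_D\succ0$ almost surely and, for every $r\ge1$,*
$$\overline{\mathrm{Adv}}(\mathbf B)\to1\qquad(n\to\infty).$$

The positive results rest on the following inequality.

**Theorem 3.2** (Relative influence inequality). *Let $P$ have order $d$ and take values in a Euclidean space of any dimension. For sampled neighbours,*
$$\mathbb E\,\varrho\big(P(D),P(D')\big)\le \frac{Cd^2\log n}{\sqrt n}.$$

**Remark 3.3.** By Markov's inequality, for $0<t\le1$,
$$\Pr\big[\|P(D)-P(D')\|>t\|P(D)\|\big]\le \frac{Cd^2\log n}{t\sqrt n}.$$
The Gotsman–Linial bound, recently proved by OpenAI [2026], says that a polynomial rarely crosses any one fixed threshold. Theorem 3.2 controls all scales at once, and the number of scales is unrestricted. Information about thresholds of $P$ alone cannot give this. Every superlevel set of $2^{x_1+\dots+x_n}$ on $\{-1,1\}^n$ is a halfspace, yet every flip changes its value by a factor of four.

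**Theorem 3.4** (Spectral stability is automatic). *Every $k\times m$ query $\mathbf H$ of order $T$ satisfies*
$$\mathbb E\,\Gamma\big(\mathbf H(D),\mathbf H(D')\big)\le \frac{CT^2\min\{k,m\}^3\log n}{\sqrt n}.$$

The summands may be discrete, heavy-tailed or singular, and the singular values may span any number of orders of magnitude.

**Theorem 3.5** (Intrinsic privacy for every distribution). *Let $\mathbf H$ be any $k\times m$ query of order $T$.*

*(i) The hidden-basis release satisfies*
$$\overline{\mathrm{Adv}}(\mathbf R)\le CT^2\min\{r,k\}^3\sqrt{\frac{rk}{n}}\,\log n.\tag{2}$$

*(ii) Let $0<\varepsilon\le1$ and $\Lambda=\log(1/\delta)\ge1$. The laws of $\mathbf R(D)$ and $\mathbf R(D')$ satisfy the $(\varepsilon,\delta)$-DP inequality in both directions, except on a set of pairs $(D,D')$ of probability at most*
$$\frac{CT^2k^3\big(\sqrt{rk\Lambda}+\Lambda\big)\log n}{\varepsilon\sqrt n}.$$

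**Proposition 3.6** (Lower bound). *Whenever $n\ge25rk$, there is an order-one query of i.i.d. records with*
$$\overline{\mathrm{Adv}}(\mathbf R)\ge c\sqrt{\frac{rk}{n}}\,\log\frac n{rk}.$$

Hence (2) is optimal up to a constant when $T$ and $\min\{r,k\}$ are bounded and $rk\le n^{0.99}$. The case $r=k=1$, together with Lemma 7.7, shows that the logarithm is also necessary in Theorems 3.2 and 3.4.

**Remark 3.7** (Scope). Theorem 3.5 keeps two restrictions of the intrinsic theorem of Lei *et al.* [2026]. The query must not depend on the key. The adversary must see only one specification made with that key, since specifications of known queries can expose it.

In addition, a developer's query uses labels predicted by her model. Its order is as described in Section 2.1 if the model was fitted on separate data or reproduces the true training labels. A model that depends arbitrarily on $D$ is not covered.

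**A variant with no secret.** Theorem 3.2 removes both restrictions on the key if some precision is given up. Fix a public $\mathbf A$ and $0<\eta\le1$, and draw a public $\xi$ uniformly from $[0,1]$. Round each entry of the specification by
$$\mathrm{fl}(b)=\operatorname{sgn}(b)\exp\!\big(\eta(\lfloor\eta^{-1}\log|b|+\xi\rfloor-\xi)\big),\qquad \mathrm{fl}(0)=0.$$
This changes each entry by a relative amount at most $\eta$.

**Theorem 3.8** (Rounded specifications). *If $\mathbf B(D)\in\mathbb R^{k\times r}$ has order $T$ for the fixed $\mathbf A$, then*
$$\Pr_{D,D',\xi}\big[\mathrm{fl}(\mathbf B(D))\ne\mathrm{fl}(\mathbf B(D'))\big]\le\frac{CT^2rk\log n}{\eta\sqrt n}.$$

This covers $T$ fully adaptive steps on a linearized model with squared loss. The two releases are usually identical, so any number of other participants may share $\mathbf A$.

## 4 Risk Analysis

### 4.1 Disclosure and Amplification Risks

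Lei *et al.* [2026] measure the distinguishing advantage that a specification adds to a baseline view $V$. Side information as the baseline gives the disclosure risk, and the released model gives the amplification risk. We bound the averages of both over sampled neighbours.

**Theorem 4.1** (Risk bounds). *Let $\beta$ be the right side of (2).*

*(i) If $V$ is generated from the dataset with randomness independent of the key, then*
$$\mathbb E\Big[\mathrm{TV}\big((V,\mathbf R)(D),(V,\mathbf R)(D')\big)-\mathrm{TV}\big(V(D),V(D')\big)\Big]\le\beta.$$

*(ii) Suppose the records are i.i.d., and an adversary must guess one function of $z_I$ from another. Observing $\mathbf R(D)$ raises its optimal success probability by at most $\beta$.*

### 4.2 Privacy–Utility Trade-off

Hiding the basis preserves every similarity score, and hence every ranking made by the dock. This remains true for concatenated layers with independent keys, whose average advantages at most add. The rotation is also a post-processing of $\mathbf B$, so the existing worst-case guarantee survives whenever (1) holds.

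Under (1) with $\gamma\le1/2$, the Rényi bound of Lei *et al.* [2026] and Pinsker's inequality give advantage $O(\sqrt{rk}\,\gamma)$. Bound (2) has the same form, with the assumed $\gamma$ replaced by a quantity that depends only on $n,r,k,T$. For well-conditioned averages their $\gamma$ is $O(1/n)$, which is better. Proposition 3.6 shows that $n^{-1/2}\log n$ is the best rate available without such assumptions.

## 5 Related Work

Privacy of learnware specifications was studied for reduced sets by Lei *et al.* [2024] and for PAVE by Lei *et al.* [2026]. Guarantees for Gaussian sketches go back to Blocki *et al.* [2012] and were sharpened by Lev *et al.* [2025]. They rely on a lower eigenvalue bound or on noise that supplies one. Hu *et al.* [2026] show that expanded matrix updates are not private without noise.

The form of Theorem 3.5(ii) is the random DP of Hall *et al.* [2013]. Noiseless privacy [Bhaskar *et al.*, 2011] also uses sampled data, but it relies on the adversary's ignorance of other records. Masking by a rotation is an old idea [Chen and Liu, 2005], as is its weakness against known inputs [Liu *et al.*, 2006]. Our contribution is the proof that the remaining spectrum is stable under every product distribution.

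The closest mathematical work concerns the conjecture of Gotsman and Linial [1994]. Kane [2014, Lemma 9] proves *strong anticoncentration*, an infinitesimal Gaussian analogue of Theorem 3.2, and transfers it to regular polynomials on the cube by an invariance principle. His recursion and the restriction lemma of Kabanets *et al.* [2017] handle general polynomials, but they lose a power of $\log n$ that grows with the degree. OpenAI [2026] obtained the optimal order for sign changes, which we use as Lemma 7.1. Grebennikov [2026] bounded the total influence of rational functions and deduced the optimal polynomial Littlewood–Offord bound. To our knowledge, no earlier bound on relative changes of arbitrary polynomials was polynomial in the degree, or sharp in $n$ for every fixed degree.

Comparing a polynomial with its derivatives follows the spirit of Kane's work. The random pairing in Lemma 7.5 is the grouping device of Peres [2004].

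## 6 Concluding Remarks

Independent sampling guarantees the spectral part of covariance stability, and a hidden basis makes that part sufficient to protect a typical record. We have not optimized constants, and the bounds are not yet numerical certificates at common dataset sizes. We do not know whether $d^2$ can be replaced by $d$ in Theorem 3.2, or which power of $\min\{r,k\}$ is correct in (2). Long training of nonlinear networks also remains open, since it need not give a query of low order.

## Ethical Statement

This work is theoretical and uses no personal data. Its guarantees concern typical records. An outlier may remain exposed, so they should not be presented as worst-case DP.

## References

R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. In *FOCS*, 2012.

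K. Chen and L. Liu. Privacy preserving data classification with rotation perturbation. In *ICDM*, 2005.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14, 1994.

A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708, 2026.

R. Hall, A. Rinaldo, and L. Wasserman. Random differential privacy. *Journal of Privacy and Confidentiality*, 4(2), 2013.

Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

V. Kabanets, D. Kane, and Z. Lu. A polynomial restriction lemma with applications. In *STOC*, 2017.

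D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23, 2014. Numbering as in arXiv:1210.1283.

H.-Y. Lei, Z.-H. Tan, and Z.-H. Zhou. On the ability of developers' training data preservation of learnware. In *NeurIPS*, 2024.

H.-Y. Lei, J.-H. Wu, Z.-H. Tan, and Z.-H. Zhou. PAVE specifications of learnwares yield intrinsic privacy-preserving capabilities. 2026.

O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, and A. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.

K. Liu, C. Giannella, and H. Kargupta. An attacker's view of distance preserving maps for privacy preserving data mining. In *PKDD*, 2006.

I. Mironov. Rényi differential privacy. In *CSF*, 2017.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 25, 2026.

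Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

H.-Y. Shi, Z.-H. Tan, Z.-C. Zhao, Y. Yu, and Z.-H. Zhou. A study on PAVE specification for learnware. In *ICLR*, 2026.

G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

Z.-H. Zhou. Learnware: On the future of machine learning. *Frontiers of Computer Science*, 10(4), 2016.

## 7 Proofs

### 7.1 Notation and Auxiliary Facts

Unless stated otherwise, $x\in\{-1,1\}^n$ and $i\in[n]$ are independent and uniform. The point $x^i$ is $x$ with coordinate $i$ flipped. Polynomials on the cube are taken to be multilinear, so $\|\partial_iP(x)\|=\frac12\|P(x)-P(x^i)\|$.

On positive numbers, $\varrho(a,b)=\tanh(\frac12|\log(a/b)|)$. This is a metric, and $\varrho(a,b)\le\varrho(a^2,b^2)$.

Let vectors $u,v$ have norms $a,b$ and angle $\phi$, with $\phi=0$ if either vanishes. The law of cosines gives
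$$\varrho(u,v)^2=\varrho(a,b)^2+\big(1-\varrho(a,b)^2\big)\sin^2(\phi/2).$$
Consequently,
$$\sin(\phi/2)\le\varrho(u,v)\le\varrho(a^2,b^2)+\phi/2.\tag{3}$$

**Lemma 7.1** (OpenAI [2026]). *If $p$ is a real polynomial of degree at most $d$ on the cube, then*
$$\Pr\big[\mathbf 1\{p(x)\ge0\}\ne\mathbf 1\{p(x^i)\ge0\}\big]\le 8d/\sqrt n.$$

Because this result is a recent preprint, Section 7.7 includes a proof.

**Lemma 7.2** (Rational functions). *Let $u,v$ be polynomials of degree at most $2d$ with $v>0$. Let $f=\psi(u/v)$, where $\psi$ is nondecreasing. If the values of $f$ lie in an interval of length $\ell$, then*
$$\mathbb E|f(x)-f(x^i)|\le\ell\theta,\qquad\theta:=16d/\sqrt n.$$

*Proof.* Each nonempty set $\{f\ge t\}$ equals $\{u-\lambda v\ge0\}$ for some real $\lambda$. Apply Lemma 7.1 and integrate over $t$. □

### 7.2 Proof of the Relative Influence Inequality

Where a polynomial has large relative changes in many directions, we show that its derivatives inherit those changes. This cannot continue through $d$ differentiations, which leave a constant. A halving argument then handles points with only a few such directions.

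Let $\mathcal S_d$ be the class of strictly positive functions $Q=\|P\|^2$, where $P$ is a vector polynomial of degree at most $d$. For any positive function $Q$, write
$$\tau_iQ(x)=\frac{Q(x^i)-Q(x)}{Q(x^i)+Q(x)}=\tanh\Big(\frac12\log\frac{Q(x^i)}{Q(x)}\Big).$$
For $Q=\|P\|^2\in\mathcal S_d$ and a list $G=(j_1,\dots,j_K)$ of coordinates, define
$$Q^G=\min_yQ(y)+\sum_{a=1}^K\|\partial_{j_a}P\|^2\in\mathcal S_{d-1}.$$
Call $x$ *active* for $(Q,G)$ if $|\tau_jQ(x)|\ge1/n$ for some $j$ in $G$.

**Lemma 7.3** (Derivatives inherit relative changes). *Let $Q\in\mathcal S_d$, and let $G$ consist of $K$ independent uniform coordinates. Then*
$$\mathbb E_{x,i,G}\Big[\mathbf 1\{x\text{ active}\}\,\big|\tau_iQ^G(x)-\tau_iQ(x)\big|\Big]\le\nu:=\Big(2K+2+\tfrac12\log(32Kn^2)\Big)\theta.$$

*Proof.* We compare both functions with
$$F(x)=\sum_{a=1}^K\big(Q(x)+Q(x^{j_a})\big).$$

*Comparing $F$ with $Q$.* Flips commute, so $\tau_iF(x)$ is a weighted average of the numbers $\tau_iQ(y)$ for $y\in\{x,x^{j_1},\dots,x^{j_K}\}$. Each occurrence of $y$ in the sum has weight proportional to $Q(y)+Q(y^i)$. Hence
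$$|\tau_iF(x)-\tau_iQ(x)|\le\sum_a|\tau_iQ(x^{j_a})-\tau_iQ(x)|.$$
For fixed $i$, the function $\tau_iQ$ satisfies Lemma 7.2 with $\ell=2$. Therefore
$$\mathbb E|\tau_iF-\tau_iQ|\le2K\theta.\tag{4}$$

*The range of $w=Q^G/F$.* The two triangle inequalities for $\|P(x)-P(x^j)\|$ give
$$\tfrac18\big(\tau_jQ(x)\big)^2\le\frac{\|\partial_jP(x)\|^2}{Q(x)+Q(x^j)}\le\tfrac12.\tag{5}$$
Since $\min Q\le F/2$, we have $w\le1$ everywhere. We claim that at active points
$$w\ge w_0:=\frac1{32Kn^2}.$$
Let $j$ maximize $Q(x^j)$ over $G$. If $Q(x^j)\ge3Q(x)$, then $\tau_jQ(x)\ge1/2$ and $Q(x)+Q(x^j)\ge F(x)/K$. So (5) gives $w(x)\ge1/(32K)$. Otherwise $F(x)\le4KQ(x)$. Applying (5) to a coordinate that makes $x$ active gives $Q^G(x)\ge Q(x)/(8n^2)$, which proves the claim.

*Comparing $Q^G$ with $F$.* Put $f=\log\max\{w,e^{-4}w_0\}$. At an active point,
$$|\tau_iQ^G(x)-\tau_iF(x)|\le\tfrac12|f(x^i)-f(x)|.\tag{6}$$
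If $w(x^i)\ge e^{-4}w_0$, this holds because $\log Q^G=\log F+\log w$ and $\tanh$ is 1-Lipschitz. Otherwise the right side is at least $2$, and (6) is trivial.

For fixed $G$, Lemma 7.2 applies to $f$ with $\ell=4+\log(1/w_0)$. Average (6) and add (4). □

**Lemma 7.4** (The upper quartile is small). *For $Q\in\mathcal S_d$, let $q(x)$ be the $\lceil n/4\rceil$-th largest of the numbers $|\tau_iQ(x)|$, $i\in[n]$. Then $\mathbb Eq\le Cd^2\log n/\sqrt n$.*

*Proof.* Since $q\le1$, we may assume $d\le n$. Let $K=\lceil8\log(2d)\rceil$, and draw independent lists $G_1,\dots,G_d$ as in Lemma 7.3. Define $Q_0=Q$ and $Q_{s+1}=Q_s^{G_{s+1}}$. These functions are chosen independently of $x$, and $Q_d$ is constant. Put
$$Z(x)=\sum_{s=0}^{d-1}\mathbf 1\{x\text{ active for }(Q_s,G_{s+1})\}\;\mathbb E_i\big|\tau_iQ_{s+1}(x)-\tau_iQ_s(x)\big|.$$
Applying Lemma 7.3 conditionally on the earlier lists gives $\mathbb EZ\le d\nu$.

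Fix $x$ with $q(x)\ge2/n$. Call stage $s$ *rich* if at least $n/8$ coordinates satisfy $|\tau_iQ_s(x)|\ge q(x)/2$. Stage $0$ is rich and stage $d$ is not.

Whether stage $s$ is rich depends only on $G_1,\dots,G_s$. If it is rich, $x$ fails to be active for $(Q_s,G_{s+1})$ with conditional probability at most $(7/8)^K\le1/(2d)$. So with probability at least $1/2$, the point $x$ is active at every rich stage.

On this event, let $t$ be the first stage that is not rich. At least $n/8$ coordinates satisfy both $|\tau_iQ_0(x)|\ge q(x)$ and $|\tau_iQ_t(x)|<q(x)/2$. Since $x$ is active at all stages before $t$, the triangle inequality gives
$$Z(x)\ge\mathbb E_i|\tau_iQ_t(x)-\tau_iQ_0(x)|\ge q(x)/16.$$
Thus $q(x)\le2/n+32\,\mathbb E_{G_1,\dots,G_d}Z(x)$ for every $x$. Averaging gives $\mathbb Eq\le2/n+32d\nu$, and $\nu\le Cd\log n/\sqrt n$. □

**Lemma 7.5** (From the quartile to the mean). *Every $Q\in\mathcal S_d$ satisfies $\mathbb E|\tau_iQ(x)|\le Cd^2\log n/\sqrt n$.*

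*Proof.* Let $a(n)$ be the supremum of the left side over $\mathcal S_d$ in $n$ variables. Suppose first that $n\ge2$ is a power of two, and let $(i,j)$ be a uniform pair of distinct coordinates.

Choose a uniform perfect matching of $[n]$ and independent uniform signs $\epsilon_l$. Substitute $x_l=\epsilon_ly_{\pi(l)}$, where $\pi(l)$ is the pair containing $l$. This turns $Q$ into a member of $\mathcal S_d$ in $n/2$ variables. A uniform edge of the smaller cube maps to a pair distributed as $(x^i,x^j)$. Therefore
$$\mathbb E\,\varrho\big(Q(x^i),Q(x^j)\big)\le a(n/2).\tag{7}$$

Write $t_i=|\tau_iQ(x)|=\varrho(Q(x),Q(x^i))$. The triangle inequality gives
$$\varrho\big(Q(x^i),Q(x^j)\big)\ge t_i+t_j-2\min\{t_i,t_j\}.$$
The set $E_x=\{l:t_l>q(x)\}$ has fewer than $n/4$ elements, and
$$\min\{t_i,t_j\}\le q(x)+t_i\mathbf 1\{i,j\in E_x\}.$$
Given $x$ and $i\in E_x$, the probability that $j\in E_x$ is at most $1/4$. So the left side of (7) is at least $\frac32\mathbb Et_i-2\mathbb Eq$. By Lemma 7.4,
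$$\sqrt n\,a(n)\le\frac{2\sqrt2}{3}\,\sqrt{n/2}\;a(n/2)+Cd^2\log n.$$
Since $2\sqrt2/3<1$ and $a(1)\le1$, iteration proves the lemma for powers of two.

For other $n$, add dummy variables up to the next power of two $n'$. Then $a(n)\le(n'/n)a(n')\le2a(n')$. □

*Proof of Theorem 3.2.* First let $P$ be a vector polynomial of degree at most $d$ on the cube. Apply Lemma 7.5 to $\|P\|^2+\epsilon$ and let $\epsilon\downarrow0$. This gives
$$\mathbb E\,\varrho\big(\|P(x)\|^2,\|P(x^i)\|^2\big)\le Cd^2\log n/\sqrt n.$$
The hyperplane normal to a standard Gaussian vector $g$ separates two nonzero vectors at angle $\phi$ with probability $\phi/\pi$. Lemma 7.1, applied to $\langle g,P\rangle$, therefore bounds the expected angle between $P(x)$ and $P(x^i)$ by $8\pi d/\sqrt n$. Now (3) proves the theorem on the cube.

In general, draw two independent copies $z_l^{+1},z_l^{-1}$ of each record, and put $D_x=(z_1^{x_1},\dots,z_n^{x_n})$. Conditionally on these copies, $x\mapsto P(D_x)$ is a sum of functions of at most $d$ bits, so it has degree at most $d$. The pair $(D_x,D_{x^i})$ has the law of $(D,D')$. Apply the cube case and average over the copies. □

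### 7.3 Proof of Spectral Stability

Let $\wedge^j\mathbf X$ be the array of all $j\times j$ minors of $\mathbf X$, with $\wedge^0\mathbf X=1$. Let $\Pi_{\mathbf X}$ be the orthogonal projection onto the graph $\{(v,\mathbf Xv)\}$. Define
$$\Theta(\mathbf X,\mathbf X')=\sup_{t>0}\|\Pi_{t\mathbf X}-\Pi_{t\mathbf X'}\|_2,$$
where $\|\cdot\|_2$ is the operator norm.

We use three standard facts about subspaces of equal dimension [Stewart and Sun, 1990]. The norm $\|\Pi-\Pi'\|_2$ is the sine of their largest principal angle. It also equals the largest distance from a unit vector of the first subspace to the second. For orthonormal bases $\mathbf N,\mathbf N'$, the cosines of the principal angles are the singular values of $\mathbf N^\top\mathbf N'$.

**Lemma 7.6** (From minors to singular values). *For matrices $\mathbf X,\mathbf X'$ of equal size,*
$$\Gamma(\mathbf X,\mathbf X')\le\Theta(\mathbf X,\mathbf X')\le2\max_j\varrho(\wedge^j\mathbf X,\wedge^j\mathbf X').\tag{8}$$
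*If $\mathbf M$ is invertible with condition number $\kappa$, then $\Theta(\mathbf X\mathbf M,\mathbf X'\mathbf M)\le\kappa\,\Theta(\mathbf X,\mathbf X')$.*

*Proof.* The upper left block of $\Pi_{t\mathbf X}$ is $(\mathbf I+t^2\mathbf X^\top\mathbf X)^{-1}$. By Weyl's inequality, corresponding singular values $\sigma,\sigma'$ satisfy
$$\Big|\frac1{1+t^2\sigma^2}-\frac1{1+t^2\sigma'^2}\Big|\le\Theta(\mathbf X,\mathbf X').$$
If both are positive, the choice $t^2=1/(\sigma\sigma')$ makes the left side equal to $\varrho(\sigma,\sigma')$. If exactly one is zero, let $t\to\infty$. This proves the first inequality.

Let $\epsilon$ be the maximum in (8). Fix $t$, put $u=\bigoplus_{j\ge0}t^j\wedge^j\mathbf X$, and define $u'$ likewise. By the triangle inequality in $\ell_2$,
$$\|u-u'\|\le\epsilon\Big(\sum_jt^{2j}\big(\|\wedge^j\mathbf X\|+\|\wedge^j\mathbf X'\|\big)^2\Big)^{1/2}\le\epsilon(\|u\|+\|u'\|).$$
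By (3), the angle $\phi$ between $u$ and $u'$ has $\sin\phi\le2\epsilon$. The Cauchy–Binet formula gives
$$|\cos\phi|=\frac{|\det(\mathbf I+t^2\mathbf X^\top\mathbf X')|}{\sqrt{\det(\mathbf I+t^2\mathbf X^\top\mathbf X)\det(\mathbf I+t^2\mathbf X'^\top\mathbf X')}}.$$
The right side is the product of the cosines of the principal angles between the two graphs. Each of these cosines is therefore at least $|\cos\phi|$, and each sine is at most $2\epsilon$.

For the last claim, we may assume $\|\mathbf M\|_2=1$, since $\Theta$ is unchanged by a common rescaling. The map $\mathrm{diag}(\mathbf M^{-1},\mathbf I)$ sends the graphs of $t\mathbf X,t\mathbf X'$ to those of $t\mathbf X\mathbf M,t\mathbf X'\mathbf M$. It shrinks no vector and stretches distances by at most $\kappa$. □

*Proof of Theorem 3.4.* The array $\wedge^j\mathbf H$ has order $jT$. Bound the maximum in (8) by a sum and apply Theorem 3.2:
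$$\mathbb E\,\Theta\big(\mathbf H(D),\mathbf H(D')\big)\le\sum_{j=1}^{\min\{k,m\}}\frac{C(jT)^2\log n}{\sqrt n}\le\frac{CT^2\min\{k,m\}^3\log n}{\sqrt n}.\tag{9}$$
Since $\Gamma\le\Theta$, the theorem follows. □

### 7.4 Proof of the Hidden-Basis Guarantee

**Lemma 7.7** (Rotated Gaussian sketches). *Let $\mathbf X,\mathbf X'\in\mathbb R^{k\times m}$, $s=\min\{k,m\}$ and $\Gamma=\Gamma(\mathbf X,\mathbf X')$. Let $\mathbf G\in\mathbb R^{m\times N}$ have i.i.d. centred Gaussian entries, independent of $\mathbf O$. Then*
$$\mathrm{TV}(\mathbf O\mathbf X\mathbf G,\mathbf O\mathbf X'\mathbf G)\le\sqrt{2sN}\,\Gamma.$$
*For $\varepsilon,\Lambda$ as in Theorem 3.5, the two laws satisfy the $(\varepsilon,\delta)$-DP inequality in both directions whenever*
$$\Gamma\le\frac{\varepsilon}{30(\sqrt{sN\Lambda}+\Lambda)}.$$

*Proof.* Rescale so that the entries of $\mathbf G$ have variance one. The left singular vectors of $\mathbf X$ can be absorbed into $\mathbf O$, and the right ones into $\mathbf G$. Thus $\mathbf O\mathbf X\mathbf G$ is a fixed randomized function of $sN$ independent variables, of which $N$ have law $\mathcal N(0,\sigma_j(\mathbf X)^2)$ for each $j$. It suffices to compare these product laws. Coordinates with both variances zero can be dropped.

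The squared Hellinger affinity of $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\sigma'^2)$ is
$$\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}=\frac{1-\varrho(\sigma,\sigma')^2}{1+\varrho(\sigma,\sigma')^2}\ge1-2\Gamma^2.$$
Affinities multiply over coordinates, and $\mathrm{TV}^2$ is at most one minus the squared affinity. This proves the first claim.

For the second, write $\sigma^2/\sigma'^2=1+u$, so that $|u|\le4\Gamma/(1-\Gamma)^2\le5\Gamma$. Take $\alpha=1+2\Lambda/\varepsilon\le3\Lambda/\varepsilon$. Then $|u|$ and $(\alpha-1)|u|$ are at most $1/3$. Using $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the order-$\alpha$ Rényi divergence in one coordinate is
$$-\frac12\log(1+u)-\frac{\log(1-(\alpha-1)u)}{2(\alpha-1)}\le\frac{\alpha u^2}2.$$
The total divergence is at most $\frac{25}2\alpha sN\Gamma^2\le\varepsilon/2$. A divergence $\rho$ of order $\alpha$ implies the DP inequality with parameters $(\rho+\Lambda/(\alpha-1),\delta)$ [Mironov, 2017]. Here $\Lambda/(\alpha-1)=\varepsilon/2$, and the argument is symmetric in $\mathbf X,\mathbf X'$. □

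*Proof of Theorem 3.5.* Apply Lemma 7.7 with $\mathbf G=\mathbf A^\top$. Theorem 3.4 and Markov's inequality give (ii). Theorem 3.4 also gives (i) when $k\le r$.

Suppose $r<k$, and fix $\mathbf H=\mathbf H(D)$ and $\mathbf H'=\mathbf H(D')$. We claim that
$$\mathrm{TV}\big(\mathbf R(D),\mathbf R(D')\big)\le57\sqrt{rk}\;\mathbb E_{\mathbf A}\Theta(\mathbf H\mathbf A^\top,\mathbf H'\mathbf A^\top).\tag{10}$$
For fixed $\mathbf A$, the query $\mathbf H(D)\mathbf A^\top$ has size $k\times r$ and order $T$. Hence (9) and (10) imply (i).

Both sides of (10) depend only on the joint law of $(\mathbf H\mathbf A^\top,\mathbf H'\mathbf A^\top)$. This law is unchanged if we append zero columns, or restrict to a subspace containing both row spaces. We may therefore assume $m=16k$.

Write $\mathbf A=\mathbf S\mathbf Q$, where $\mathbf S=(\mathbf A\mathbf A^\top)^{1/2}$ and $\mathbf Q$ has orthonormal rows. By rotation invariance, $\mathbf S$ and $\mathbf Q$ are independent. Put $\mathbf X=\mathbf H\mathbf Q^\top$ and $\mathbf X'=\mathbf H'\mathbf Q^\top$, so that $\mathbf H\mathbf A^\top=\mathbf X\mathbf S$.

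Let $\mathbf G$ be an independent copy of $\mathbf A$. The top $r$ singular values of $\mathbf O\mathbf X\mathbf G$ are those of $\mathbf X(\mathbf G\mathbf G^\top)^{1/2}$, so they have the same law as those of $\mathbf R(D)$. The law of $\mathbf R(D)$ is invariant under orthogonal multiplication on both sides. It is therefore recovered from these singular values by attaching uniformly random singular vectors. The same procedure recovers $\mathbf R(D')$ from $\mathbf O\mathbf X'\mathbf G$. Conditioning on $\mathbf Q$ and applying Lemma 7.7 with $s=r$ and $N=16k$ gives
$$\mathrm{TV}\big(\mathbf R(D),\mathbf R(D')\big)\le\sqrt{32rk}\;\mathbb E_{\mathbf Q}\Theta(\mathbf X,\mathbf X').\tag{11}$$

Let $\kappa$ be the condition number of $\mathbf S$. Lemma 7.6 gives $\kappa^{-1}\Theta(\mathbf X,\mathbf X')\le\Theta(\mathbf H\mathbf A^\top,\mathbf H'\mathbf A^\top)$. By independence,
$$\mathbb E[\kappa^{-1}]\;\mathbb E\,\Theta(\mathbf X,\mathbf X')\le\mathbb E\,\Theta(\mathbf H\mathbf A^\top,\mathbf H'\mathbf A^\top).\tag{12}$$
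All singular values of a standard Gaussian $r\times m$ matrix lie within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Taking $t=2\sqrt k$ shows that $\kappa\le7$ with probability at least $0.7$. So $\mathbb E[\kappa^{-1}]\ge1/10$, and (11) and (12) give (10). □

### 7.5 Proofs of the Lower Bounds

*Proof of Proposition 3.1.* Let the records be uniform on $[-1,1]$, and let
$$\mathbf\Psi(z)=\begin{pmatrix}z&1&0\\0&z&1\\0&0&z\end{pmatrix}.$$
This is the negative gradient at $\mathbf W=0$ of the loss $\frac12\|\mathbf W-\mathbf\Psi(z)\|_{\mathrm F}^2$. With $\bar z$ the sample mean, $\mathbf H(D)=\mathbf\Psi(\bar z)$ is almost surely invertible.

Let $v^\top=(\bar z^{-1},-\bar z^{-2},\bar z^{-3})$ be the first row of its inverse. Then $\|v^\top\mathbf H(D)\|=1$, while the third entry of $v^\top\mathbf H(D')$ is
$$\frac{\bar z'-\bar z}{\bar z^3}=\sqrt n\;\frac{z_I'-z_I}{(\sqrt n\,\bar z)^3}.$$
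Here $z_I'-z_I$ has a fixed law without atoms, and $\sqrt n\,\bar z$ is bounded in probability. So $\|v^\top\mathbf H(D')\|\to\infty$ in probability.

The first entry of $v^\top\mathbf B$ is a centred Gaussian under either dataset, and the ratio of its two variances diverges. Hence the total variation distance tends to one in probability, and so in expectation. □

*Proof of Proposition 3.6.* Take standard Gaussian records and $\mathbf H(D)=\bar z\,\mathbf I_k$. The release consists of $p=rk$ independent $\mathcal N(0,\bar z^2/r)$ entries. Devroye *et al.* [2018, Theorem 1.1] show that
$$\mathrm{TV}\big(\mathcal N(0,a^2\mathbf I_p),\mathcal N(0,b^2\mathbf I_p)\big)\ge\tfrac1{100}\min\{1,\sqrt p\,|b^2/a^2-1|\}.$$
The means $\bar z,\bar z'$ are jointly Gaussian, with equal variances and correlation $\rho=1-1/n$. Thus $\bar z'/\bar z=\rho+\sqrt{1-\rho^2}\,Y$ for a standard Cauchy variable $Y$.

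If $Y\ge2$, this ratio is at least $1+Y/(2\sqrt n)$, so its square is at least $1+Y/\sqrt n$. Therefore
$$\overline{\mathrm{Adv}}(\mathbf R)\ge\frac1{100}\sqrt{\frac pn}\int_2^{\sqrt{n/p}}\frac{y\,dy}{\pi(1+y^2)}=\frac1{200\pi}\sqrt{\frac pn}\,\log\frac{1+n/p}5.$$
For $n\ge25p$, the last logarithm is at least $\frac12\log(n/p)$. □

### 7.6 Proofs for Rounding and Learnware Risks

*Proof of Theorem 3.8.* For real $b,b'$, we claim that
$$\Pr_\xi[\mathrm{fl}(b)\ne\mathrm{fl}(b')]\le3\varrho(b,b')/\eta.$$
This is trivial if $\varrho(b,b')\ge1/3$ or $b=b'=0$. Otherwise $b$ and $b'$ are nonzero with the same sign. The random grid then separates them with probability at most
$$\frac{|\log(b/b')|}\eta=\frac{2\operatorname{artanh}\varrho(b,b')}\eta\le\frac{3\varrho(b,b')}\eta.$$
Apply Theorem 3.2 to each of the $rk$ entries and take a union bound. □

*Proof of Theorem 4.1.* For a fixed dataset, $V$ and $\mathbf R$ are independent. Total variation is subadditive over product laws, so (i) follows from (2).

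For (ii), replace $\mathbf R(D)$ by $\mathbf R(D')$ in the adversary's view. This changes its success probability by at most $\overline{\mathrm{Adv}}(\mathbf R)$. For i.i.d. records, $\mathbf R(D')$ is independent of $z_I$, so it does not help the adversary. □

### 7.7 A Proof of the Gotsman–Linial Bound

We include this proof so that the paper can be checked on its own. It reconstructs the weighted-filtration argument that we attribute to OpenAI [2026], and we claim no novelty for it.

*Proof of Lemma 7.1.* We may assume $1\le d\le\sqrt n$. After adding a small positive constant, we may also assume that $p$ has no zeros. For matrices indexed by the cube, write $\|M\|_*^2=2^{-n}\sum_{x,y}M_{xy}^2$.

Let $V_j$ be the space of functions $|p|^{1/2}g$ with $\deg g\le j$, and let $V_{-1}=0$. Let $E_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, which has rank $\binom nj$. Put $L=\sum_j(j-n/2)E_j$, so that $\|L\|_*^2=n/4$. Let $\mu_t$ be the contribution to $\|L\|_*^2$ from pairs at Hamming distance $t$.

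Multiplication by $x_i$ is a symmetric orthogonal operator $X_i$ that maps $V_j$ into $V_{j+1}$. Hence $E_jX_iE_l=0$ for $|j-l|>1$. With the unitary $W=e^{\mathrm i\pi L/2}$, it follows that
$$2\mathrm i\,[L,X_i]=WX_iW^*-W^*X_iW,$$
so $\|[L,X_i]\|_2\le1$. The entries of this commutator are $L_{xy}(y_i-x_i)$, so $|L_{xy}|\le1/2$ for $x\ne y$. Summing $\|[L,X_i]\|_*^2\le1$ over $i$ gives $\sum_tt\mu_t\le n/4=\sum_t\mu_t$. Therefore $\sum_{t\ge2}\mu_t\le\mu_0$, and
$$\mu_1\ge n/4-2\mu_0.\tag{13}$$

Let $Y$ be multiplication by $\operatorname{sgn}(p)\prod_ix_i$. Parity is orthogonal to all polynomials of degree below $n$, so $E_jYE_l=0$ when $j+l+d<n$. The numbers $\|E_jYE_l\|_*^2$ define a probability law on $(j,l)$ with binomial marginals. Under this law, $a=j-n/2$ and $b=n/2-l$ are identically distributed, and $a+d\ge b$.

Put $\varphi(u)=u|u|$. We have $(u-v)^2\le2(\varphi(u)-\varphi(v))$ for $u\ge v$, and $\varphi(a+d)-\varphi(a)\le2d|a|+d^2$. Since $\mathbb E|a|\le\sqrt n/2$,
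$$\|LY+YL\|_*^2=\mathbb E(a+d-b)^2-d^2\le2\,\mathbb E[\varphi(a+d)-\varphi(a)]-d^2\le3d\sqrt n.$$

Let $\mu'$ be the part of $\mu_1$ from edges on which $p$ changes sign. On these edges and on the diagonal, the entries of $LY+YL$ are $\pm2L_{xy}$. Hence $4(\mu_0+\mu')\le3d\sqrt n$.

Finally, let $\omega$ be the fraction of edges on which $p$ changes sign. The bound $|L_{xy}|\le1/2$ gives $\mu_1\le\mu'+(1-\omega)n/4$. With (13), this yields $\omega n\le4\mu'+8\mu_0\le6d\sqrt n$, which implies the lemma. □
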